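# POLYNOMIAL ERROR DYNAMICS AND UNDECIDABLE CONVERGENCE RATES FOR EXTRAPOLATED PROJECTION ONTO THREE LINEAR VARIETIES

Claude

*Autonomous unpublished manuscript*

## Abstract

The extrapolated projection algorithm of Owens and Jones is studied in exact arithmetic, with the extrapolation factor at its largest permitted value. For two vector constraints in finite dimensions it is known that, unless the first iteration solves the problem, convergence is linear and the factors approach a cycle of period two. It is shown that no comparable theory exists for three constraints. On a subspace of right-hand sides, a suitable finite-dimensional problem reproduces, exactly up to scale, the iteration of any given homogeneous polynomial map of odd degree. Consequently, for each $\delta\in(0,1)$, there are fixed rational constraint matrices and a computable sequence of right-hand sides for which the asymptotic convergence factor is either $0$ or at least $1-\delta$, and it is undecidable which. For a family of minimum energy problems with three integrators, the extrapolation factors are shown to be chaotic for almost every target and the convergence factor is found in closed form.

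## 1. Introduction

Many problems of linear quadratic control reduce to the computation of the point $x_\infty$ of a real Hilbert space $H$ satisfying

$$\|x_\infty\|^2=\min\{\|x\|^2 : L_ix=b_i,\ 1\le i\le m\},\qquad L_ix_\infty=b_i,\quad 1\le i\le m \tag{1}$$

where the $L_i$ are bounded linear operators. Owens and Jones (1977) solved (1) by successive projection with an extrapolation factor $\lambda_\ell\in[1,\lambda_\ell^*]$. Their theorem gives convergence for every $m$ (strong convergence in finite dimensions), but no rate. Their evidence for rapid convergence comes from examples with $m=2$, in which they also noticed that $\lambda_\ell^*$ alternated between two values.

For $m=2$ and $\lambda_\ell=\lambda_\ell^*$ these observations can be improved to theorems, as the algorithm is then equivalent to steepest descent. In finite dimensions it either ends in one iteration, or converges linearly with factors approaching a cycle of period two (Akaike, 1959; Forsythe, 1968; see Pronzato, Wynn and Zhigljavsky, 2006, for Hilbert space). This paper shows that such improvement stops at $m=2$. With $m=3$ the error can be made to follow any homogeneous polynomial recursion of odd degree (Theorem 1), and no algorithm can distinguish superlinear from very slow convergence (Theorem 2). These results use specially constructed problems and right-hand sides. In section 4 the period-two law is shown to fail for almost all data in an elementary control problem.

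The same extrapolated step appears in the methods of Bauschke, Combettes and Kruk (2006) and Leitão and Svaiter (2016), who prove convergence theorems. The closest negative results known to the author are of two kinds. Greenbaum, Pták and Strakoš (1996) and Vecharynski and Langou (2011) prescribe convergence curves of GMRES, but for a number of steps bounded by the dimension. Here the whole infinite sequence is controlled in a fixed dimension. For gradient methods with modified step lengths, chaos has been observed numerically (van den Doel and Ascher, 2012) and exceptional periodic orbits have been constructed (Li and Wang, 2026). Here the step is unmodified and the chaos is proved.

Two techniques are borrowed. Operators are recovered from a prescribed Gram matrix, as in performance estimation (Bousselmi, Hendrickx and Glineur, 2024). Machines are simulated by analytic maps, an idea developed by Koiran and Moore (1999) and, with error correction, by Graça, Campagnolo and Buescu (2008).

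## 2. Problem Formulation

Let $D_i=\{x:L_ix=b_i\}$, assume that these varieties have a common point, and let $r_1$ be the point of least norm in $D_1$. At iteration $\ell\ge1$ put $i=2+(\ell-1)\bmod(m-1)$, project $r_\ell$ onto $D_i$ to obtain $\bar r_\ell$, and project $\bar r_\ell$ onto $D_1$ to obtain $s_\ell$. The algorithm considered throughout is

$$r_{\ell+1}=r_\ell+\lambda_\ell^*(s_\ell-r_\ell),\qquad \lambda_\ell^*=\frac{\|\bar r_\ell-r_\ell\|^2}{\|s_\ell-r_\ell\|^2} \tag{2}$$

with $r_{\ell+1}=r_\ell$ if $s_\ell=r_\ell$. Writing $b=(b_1,\dots,b_m)$, define the error and the asymptotic convergence factor by

$$e_\ell=x_\infty-r_\ell\in N(L_1),\qquad \omega(b)=\limsup_{\ell\to\infty}\|e_\ell\|^{1/\ell} \tag{3}$$

Convergence is called superlinear if $\omega(b)=0$.

For a self-adjoint positive semidefinite operator $A$, put $g_A(e)=e$ if $Ae=0$, and otherwise

$$g_A(e)=e-\frac{\langle Ae,e\rangle}{\|Ae\|^2}\,Ae \tag{4}$$

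This is the orthogonal projection of $e$ onto $(Ae)^\perp$. Hence $\|g_A(e)\|\le\|e\|$, $g_A(te)=tg_A(e)$ for real $t$, and $g_{tA}=g_A$ for $t>0$.

Let $\Pi$ and $Q_i$ be the orthogonal projections onto $N(L_1)$ and $N(L_i)^\perp$, and let $A_i$ be the restriction of $\Pi Q_i$ to $N(L_1)$. Then $\bar r_\ell-r_\ell=Q_ie_\ell$ and $s_\ell-r_\ell=A_ie_\ell$, so that (2) becomes

$$e_{\ell+1}=g_{A_i}(e_\ell) \tag{5}$$

If $m=2$, the relation $\langle A_2e_{\ell+1},e_\ell\rangle=\langle e_{\ell+1},A_2e_\ell\rangle=0$ gives $\langle e_{\ell+2},e_\ell\rangle=\|e_{\ell+1}\|^2$. The ratios $\|e_{\ell+1}\|/\|e_\ell\|$ are therefore nondecreasing, and superlinear convergence occurs only if $e_2=0$. If the errors lie in a plane, as for the second order plant of Owens and Jones, then $e_\ell$ and $e_{\ell+2}$ are parallel, both being orthogonal to $A_2e_{\ell+1}$. This accounts for the exact alternation in their tables.

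From now on $m=3$, so that $A_2$ acts at odd iterations and $A_3$ at even ones. The Euclidean norm is written $|\cdot|$. A finite-dimensional problem is called *rational* if its inner product and the $L_i$ are given by rational matrices. A *program* is a map between Euclidean spaces of the form

$$T_J\circ g_{C_J}\circ T_{J-1}\circ\cdots\circ T_1\circ g_{C_1}\circ T_0 \tag{6}$$

where the $T_j$ are arbitrary rectangular matrices and the $C_j$ are symmetric positive semidefinite matrices.

The first lemma shows what programs can compute. The second shows that the algorithm can supply an arbitrary linear map between two steps of type (4).

**Lemma 1**

Let $P:\mathbb R^d\to\mathbb R^d$ be a homogeneous polynomial map of odd degree $q$. Then

$$\Phi(z)=P(z)/|z|^{q-1},\qquad \Phi(0)=0 \tag{7}$$

is a program. Its matrices can be taken rational if $P$ has rational coefficients.

**Proof**

Let $G$ be positive definite and $C=\operatorname{diag}(G^{-1},0)$. For $z\ne0$ and any vector $h$, (4) gives

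$$g_C(Gz,h)=\Big(Gz-\frac{z^TGz}{|z|^2}\,z,\ h\Big) \tag{8}$$

Take $z^TGz=2|z|^2+2z_iz_j$, which is positive definite. If the list $h$ contains $z$, then one step (8) and two linear maps append $z_iz_jz/|z|^2$ to the list. Doing this for all $i,j$ shows that

$$\Psi(z)=z\otimes z\otimes z/|z|^2$$

is a program in every dimension.

As $|\Psi(z)|=|z|$, the composition of $k$ such maps is $z^{\otimes3^k}/|z|^{3^k-1}$. Choose $3^k\ge q$. Since $3^k-q$ is even, $|z|^{3^k-q}P(z)$ is a homogeneous polynomial map of degree $3^k$, and hence a linear function of $z^{\otimes3^k}$. Applying this linear function gives (7). Q.E.D.

**Lemma 2**

Let $C,M$ be $D\times D$ matrices, with $C$ symmetric positive semidefinite, and let $\rho\in(0,1)$ be rational. There is a rational $c>0$ with the following property. For every odd $n\ge9$ there are a finite-dimensional space $H$, operators $L_1,L_2,L_3$ with $\bigcap_iN(L_i)=\{0\}$, and a linear isometry $E_0:\mathbb R^D\to N(L_1)$ such that, for odd $\ell$,

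$$e_\ell=E_0w\quad\Longrightarrow\quad e_{\ell+n+1}=\gamma_nE_0M\,g_C(w),\qquad \gamma_n=(c/n)^{13}\rho^{\,n-6} \tag{9}$$

The problem and $E_0$ are rational if $C$ and $M$ are.

**Proof**

Scale $C$ by a positive rational so that $0\le C\le I$, and put $\varepsilon=c/n\le1$. Constants implied by $O(\cdot)$ depend on $C,M,\rho$, but not on $n$ or $c$. Let $X=(\mathbb R^D)^n$ with coordinate injections $E_0,\dots,E_{n-1}$, the index $n$ being read as $0$. The error will be passed around these $n$ copies of $\mathbb R^D$. Define

| $k$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5,\dots,n-2$ | $n-1$ |
|---|---|---|---|---|---|---|---|
| $M_k$ | $\varepsilon^4I$ | $\varepsilon I$ | $\varepsilon I$ | $\varepsilon I$ | $\varepsilon M$ | $\rho I$ | $\varepsilon^5I$ |
| $\alpha_k$ | $5$ | $4$ | $4$ | $5$ | $5$ | $3$ | $3(1-\rho)$ |

and $U_k=\alpha_k(E_k-E_{k+1}M_k)$. Note that $M_{n-1}\cdots M_0=\gamma_nM$. An inner product on $X$ and positive semidefinite operators $A,B$ will be found such that

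$$AE_0=E_0C,\qquad AE_k=U_k\ \ (k\text{ odd}),\qquad BE_k=U_k\ \ (k\text{ even}),\qquad 0\le k\le n-1 \tag{10}$$

*(i) The inner product.* This is specified by its blocks $K_{k,l}=E_k^*E_l=K_{l,k}^T$. Self-adjointness in (10) requires $U_k^*E_l=E_k^*U_l$ for $l-k$ even, and $(E_0C)^*E_l=E_0^*U_l$ for $l$ odd. That is,

$$(\alpha_k-\alpha_l)K_{k,l}=\alpha_kM_k^TK_{k+1,l}-\alpha_lK_{k,l+1}M_l,\qquad 0\le k<l\le n-1,\ \ l-k\text{ even} \tag{11}$$

$$(\alpha_lI-C)K_{0,l}=\alpha_lK_{0,l+1}M_l,\qquad l=1,3,\dots,n-2 \tag{12}$$

First set

$$K_{k,k}=I,\quad K_{k,k+1}=M_k^T\quad(0\le k\le n-1),\qquad K_{k,l}=\rho I\quad(5\le k<l\le n-1) \tag{13}$$

These assignments agree where they overlap, and include $K_{0,n-1}=\varepsilon^5I$. Next set

$$\begin{aligned}
&K_{0,2}=\varepsilon^3(I-C/4),\qquad K_{0,3}=\frac{5\varepsilon^5I-K_{0,2}}{4\varepsilon},\qquad K_{0,4}=\frac{(I-C/5)K_{0,3}}{\varepsilon},\\
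&K_{0,l}=0\quad(5\le l\le n-3),\qquad K_{0,n-2}=3\rho\,\varepsilon^5(3I-C)^{-1},\\
&K_{1,n-3}=\frac{3\rho}{5\varepsilon^4}K_{0,n-2},\qquad K_{1,n-1}=\varepsilon I
\end{aligned} \tag{14}$$

All blocks in (14) are $O(\varepsilon)$.

The blocks still unassigned have $1\le k\le4$ and $k<l\le n-1$. Set those with $l-k$ odd equal to zero. For those with $l-k$ even, $|\alpha_k-\alpha_l|\ge1$ and the right side of (11) has already been assigned, so (11) can be used as the definition of $K_{k,l}$. These blocks are $O(\varepsilon)$, because $M_k$ and $K_{k,l+1}$ are.

The other equations are verified as follows.

- Equation (12) with $l=1,3,n-2$ is the definition of $K_{0,2}$, $K_{0,4}$, $K_{0,n-2}$ respectively. For the other $l$ both sides vanish.
- Equation (11) with $k=0$ and $l=2,n-3,n-1$ is the definition of $K_{0,3}$, $K_{1,n-3}$, $K_{1,n-1}$ respectively. For the other $l$ both sides vanish, using $\alpha_0=\alpha_4$ when $l=4$.
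- Equation (11) with $k\ge5$ reads $0=3\rho^2I-3\rho^2I$ if $l\le n-2$. If $l=n-1$ it reads $3\rho^2I=3\rho^2I$, since $K_{k,0}=0$.

Thus the block matrix $K$ differs by $O(n\varepsilon)=O(c)$ in norm from

$$\operatorname{diag}\big(I_5,\ (1-\rho)I_{n-5}+\rho\mathbf 1\mathbf 1^T\big)\otimes I_D$$

where $\mathbf 1$ is a vector of ones. This matrix is at least $(1-\rho)I$. Hence $K$ is positive definite for small $c$, uniformly in $n$, and $E_0$ is an isometry.

*(ii) The operators.* Let the columns of $V$ be a basis of the range of $C$, rational if $C$ is. Put

$$\mathcal E_2=[E_0V,E_1,E_3,\dots,E_{n-2}],\qquad \mathcal U_2=[E_0CV,U_1,U_3,\dots,U_{n-2}]$$

$$\mathcal E_3=[E_0,E_2,\dots,E_{n-1}],\qquad \mathcal U_3=[U_0,U_2,\dots,U_{n-1}]$$

By (11)–(13) the matrices $F_i=\mathcal E_i^*\mathcal U_i$ are symmetric. To within $O(c)$ in norm,

$$F_2=\operatorname{diag}\big(V^TCV,\ 4I,\ 5I,\ 3(1-\rho)(I+\rho\mathbf 1\mathbf 1^T)\otimes I_D\big)$$

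$$F_3=\operatorname{diag}\big(5I,\ 4I,\ 5I,\ 3(1-\rho)(\Lambda+\rho\mathbf 1\mathbf 1^T)\otimes I_D\big)$$

where $\Lambda=\operatorname{diag}(1,\dots,1,1-\rho)$. Both are therefore positive definite for small $c$, uniformly in $n$. The positive semidefinite operators

$$A=\mathcal U_2F_2^{-1}\mathcal U_2^*,\qquad B=\mathcal U_3F_3^{-1}\mathcal U_3^* \tag{15}$$

satisfy $A\mathcal E_2=\mathcal U_2$ and $B\mathcal E_3=\mathcal U_3$. If $Cw=0$, then (12) gives $U_l^*E_0w=K_{0,l}^TCw=0$ for odd $l$. Hence $\mathcal U_2^*E_0w=0$ and $AE_0w=0$. This establishes (10).

*(iii) The steps.* The first relation in (10) gives $g_A(E_0w)=E_0g_C(w)$. For $w\neq0$, the vector $U_kw$ is a nonzero multiple of $E_kw-E_{k+1}M_kw$, which by (13) is orthogonal to $E_{k+1}M_kw$. The projection of $E_kw$ onto $(U_kw)^\perp$ is therefore $E_{k+1}M_kw$. Hence

$$g_A(E_kw)=E_{k+1}M_kw\ \ (k\text{ odd}),\qquad g_B(E_kw)=E_{k+1}M_kw\ \ (k\text{ even}) \tag{16}$$

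The $n+1$ alternating steps $g_A,g_B,\dots,g_A,g_B$ thus carry $E_0w$ to $\gamma_nE_0Mg_C(w)$.

*(iv) The constraints.* Choose an integer $\tau$ so large that $S_i=\tau F_i-\mathcal U_i^*\mathcal U_i$ is positive definite for $i=2,3$. Let $H$ consist of triples $(x,y_2,y_3)$ with $x\in X$ and squared norm

$$\|x\|^2+y_2^TS_2^{-1}y_2+y_3^TS_3^{-1}y_3$$

Put

$$L_1(x,y_2,y_3)=(y_2,y_3),\qquad L_i(x,y_2,y_3)=\mathcal U_i^*x+y_i,\quad i=2,3 \tag{17}$$

Then $N(L_1)=X$ and, for $i=2,3$, $L_iL_i^*=\mathcal U_i^*\mathcal U_i+S_i=\tau F_i$. From $Q_i=L_i^*(L_iL_i^*)^{-1}L_i$ it follows that $A_2=A/\tau$ and $A_3=B/\tau$. Relation (9) now follows from (5) and (iii).

Finally, a common null vector of the $L_i$ is an $x\in X$ with $E_k^*x=M_k^TE_{k+1}^*x$ for all $k$. Then $E_0^*x=\gamma_nM^TE_0^*x$. For small $c$ we have $\gamma_n\|M\|<1$, so $E_0^*x=0$. Hence $E_k^*x=0$ for all $k$, and $x=0$. Every operation in the construction preserves rationality. Q.E.D.

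**Theorem 1**

Let $P:\mathbb R^d\to\mathbb R^d$ be a homogeneous polynomial map of odd degree $q$, define $\Phi$ by (7), and let $\eta\in(0,1)$. For arbitrarily large even integers $N$ there are a finite-dimensional space $H$, operators $L_1,L_2,L_3$, a linear isometry $E:\mathbb R^d\to H$ and a number $\gamma\ge(1-\eta)^N$ with the following property. For every $z_0\in\mathbb R^d$, algorithm (2) with $b_i=L_iEz_0$ gives

$$e_{1+Nt}=Ez_t,\qquad z_{t+1}=\gamma\,\Phi(z_t),\qquad t\ge0 \tag{18}$$

If $P$ has rational coefficients, the problem and $E$ are rational.

**Proof**

By Lemma 1, $\Phi$ has the form (6). Let $C_j$ act on the space $W_j$, and put $W_0=W_{J+1}=\mathbb R^d$. On $W_0\oplus\cdots\oplus W_J$ let $C=\operatorname{diag}(0,C_1,\dots,C_J)$, and let $M$ map $W_j$ into $W_{j+1}$ by $T_j$. The map $g_C$ is the identity on $W_0$ and acts on $W_j$ as $g_{C_j}$. The restriction of $(M\circ g_C)^{J+1}$ to $W_0$ is therefore $\Phi$.

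Apply Lemma 2 with $\rho>1-\eta$, and let $E$ be the restriction of $E_0$ to $W_0$. The only feasible point is $Ez_0$, and $r_1=0$ because $b_1=0$. Thus $e_1=Ez_0$. By (9) and homogeneity, (18) holds with

$$N=(J+1)(n+1),\qquad \gamma=\gamma_n^{\,J+1}$$

The proof is completed by noting that $\gamma^{1/N}=\gamma_n^{1/(n+1)}\to\rho$ as $n\to\infty$. Q.E.D.

In finite dimensions every composition of maps (4) is continuous, odd and positively homogeneous of degree one. Conversely, any map with these three properties can be approximated uniformly on the unit sphere by maps (7): take the odd part of a polynomial approximation and homogenize it with powers of $|z|^2$. Up to approximation and a scale factor, these are therefore the only restrictions on the map that a block of iterations can induce on an invariant subspace.

The result extends to every $m>3$ by repeating the first constraint $m-3$ times. The added iterations leave $r_\ell$ unchanged.

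## 3. Illustrative Applications

Put $\beta(z)=|P(z)|/|z|^q$, which depends only on the direction of $z$. By (18),

$$\|e_{1+N(t+1)}\|=\gamma\,\beta(z_t)\,\|e_{1+Nt}\|$$

Suppose that no $z_t$ vanishes. As $\|e_\ell\|$ is nonincreasing, the algorithm never terminates, and

$$\beta(z_t)\to0\ \Rightarrow\ \omega(b)=0,\qquad \beta(z_t)\ge\beta_0>0\text{ for all large }t\ \Rightarrow\ \omega(b)\ge(1-\eta)\beta_0^{1/N} \tag{19}$$

Given $\delta\in(0,1)$ and a constant $\beta_0$ depending only on $P$, the last bound is at least $1-\delta$ if $\eta=\delta/2$ and $N$ is large enough.

### 3.1 The Set of Slowly Convergent Problems

**Corollary**

For every $\delta\in(0,1)$ there are a rational problem with three constraints and a family of consistent right-hand sides $b(c)$, affine in $c\in\mathbb C=\mathbb R^2$, such that $\omega(b(c))\ge1-\delta$ if $c$ lies in the Mandelbrot set and $\omega(b(c))=0$ otherwise.

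**Proof**

On $\mathbb R\times\mathbb C^2=\mathbb R^5$ take $P(x,\zeta,c)=x\,(x^2,\ \zeta^2+xc,\ xc)$ and $z_0=(1,0,c)$. Then $z_t$ is a positive multiple of $(1,\zeta_t,c)$, where $\zeta_0=0$ and $\zeta_{t+1}=\zeta_t^2+c$. If $c$ is in the Mandelbrot set, then $|c|\le2$ and $|\zeta_t|\le2$, so $\beta(z_t)\ge1/27$. Otherwise $|\zeta_t|\to\infty$ and $\beta(z_t)\to0$. The result follows from (19). Q.E.D.

### 3.2 Undecidability of the Rate of Convergence

**Theorem 2**

For every $\delta\in(0,1)$ there are a rational problem with three constraints and rational vectors $b',b''$ with the following properties. For each $\nu=0,1,2,\dots$ the right-hand side $b^{(\nu)}=b'+16^{-\nu}b''$ is consistent, algorithm (2) does not terminate, and

$$\text{either}\quad\omega(b^{(\nu)})=0\quad\text{or}\quad\omega(b^{(\nu)})\ge1-\delta$$

No algorithm can decide, given $\nu$, which alternative holds. In particular, no algorithm computes $\omega(b^{(\nu)})$ for every $\nu$ with error less than $(1-\delta)/2$.

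**Proof**

There is a fixed machine with two nonnegative integer counters $n_1,n_2$ for which halting from the initial counters $(\nu,0)$ is undecidable (Minsky, 1967, chapter 14). Number its states $0,\dots,k-1$, with initial state $1$ and halting state $0$. After separating tests from decrements, it can be described as follows. In state $a$ it inspects counter $i(a)$, passes to state $a^0$ if that counter is zero and to $a^+$ otherwise, and adds $\sigma_i(a)\in\{-1,0,1\}$ to $n_i$. Counters never become negative, and $0^0=0^+=0$.

Introduce real variables $v=(u,c_1,c_2,p_0,\dots,p_{k-1})$ and put

$$\Delta_i=c_i^{16}+u^{24}+p_0^8,\qquad Z_i=c_i^{16}/\Delta_i,\qquad \tilde p_j=\sum_{a:\,a^0=j}p_aZ_{i(a)}+\sum_{a:\,a^+=j}p_a(1-Z_{i(a)})$$

Define the rational map $v'=R(v)$ by

$$u'=u^2,\qquad c_i'=c_i^2\,\frac{\sum_ap_au^{2+2\sigma_i(a)}}{u^2+p_0},\qquad p_j'=\frac{\tilde p_j^{\,3}}{\sum_a\tilde p_a^{\,3}} \tag{20}$$

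Let $v_0$ have $u=1/16$, $c_1=u^{\nu+1}$, $c_2=u$, $p_1=1$ and all other $p_a=0$, and put $v_{t+1}=R(v_t)$. Along this orbit $u=2^{-4\cdot2^t}$, $c_i>0$, and $p,\tilde p$ are probability vectors. No denominator vanishes.

Let $a_t$ be the state of the machine at time $t$. It is claimed that, up to and including the halting time,

$$1-p_{a_t}\le u^4,\qquad c_i=u^{\,n_i+1+\theta_i},\qquad |\theta_i|\le\tfrac14(1-2^{-t}) \tag{21}$$

This holds at $t=0$. Suppose that it holds at time $t$ and that $a_t\ne0$, so that $p_0\le u^4$. If $n_i=0$, then $c_i^{16}\ge u^{20}$ and $1-Z_i\le2u^4$. If $n_i\ge1$, then $c_i^{16}\le u^{28}$ and $Z_i\le u^4$. Hence $1-\tilde p_{a_{t+1}}\le3u^4$ and, as $u\le1/16$,

$$1-p'_{a_{t+1}}\le\Big(\frac{3u^4}{1-3u^4}\Big)^3\le u^8=(u')^4 \tag{22}$$

Write $\sigma=\sigma_i(a_t)$. The sum in the formula for $c_i'$ lies between $(1-u^4)u^{2+2\sigma}$ and $2u^{2+2\sigma}$, while $u^2\le u^2+p_0\le u^2(1+u^2)$. Thus $c_i'=\varphi\,c_i^2u^{2\sigma}$ with $\frac12\le\varphi\le2$, and $\theta_i$ changes by at most

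$$\log2/\log(1/u')=\tfrac14\,2^{-t-1}$$

This proves (21).

After halting, $\tilde p_0\ge p_0$, so the estimate (22) shows that $p_0\ge1-u^4>\frac12$ persists. Also $c_i\le u^{3/4}\le\frac18$ up to the halting time, and $c_i'\le2c_i^2$ thereafter. In all cases, therefore, every coordinate of $v_t$ stays in $[0,1]$.

Now define

$$Q(v)=(u^2+p_0)\sum_a(\Delta_1\Delta_2\tilde p_a)^3$$

Both $Q$ and $QR$ are polynomial, with integer coefficients. On the orbit $Q>0$, $\Delta_i\le3$ and $k^{-2}\le\sum_a\tilde p_a^{\,3}\le1$. It follows that

$$Q(v_t)\le2\cdot3^6u^2\ \text{ before halting},\qquad Q(v_t)\ge2^{-49}k^{-2}\ \text{ after halting} \tag{23}$$

Let $q$ be an odd integer at least as large as the degrees of $Q$ and $QR$. Let $P$ be the homogeneous polynomial map of degree $q$ on $\mathbb R^d$, $d=k+4$, with

$$P(1,v)=Q(v)\,(1,R(v))$$

Apply Theorem 1 with $z_0=(1,v_0)$. This vector is affine in $16^{-\nu}$ with rational coefficients, and hence so is the right-hand side. Each $z_t$ is a positive multiple of $(1,v_t)$, and

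$$d^{-q/2}Q(v_t)\le\beta(z_t)\le d^{1/2}Q(v_t)$$

If the machine never halts, (23) gives $\beta(z_t)\to0$. If it halts, then eventually $\beta(z_t)\ge\beta_0=d^{-q/2}2^{-49}k^{-2}$, a constant independent of $\nu$. By (19), the two alternatives in the theorem correspond exactly to non-halting and halting. Q.E.D.

The constructions of this section have large dimension and rely on exact arithmetic. Nothing is asserted about their behaviour under rounding, or for right-hand sides outside the stated families.

## 4. Illustrative Examples

### 4.1 Minimum Energy Control of Three Integrators

Consider the plant $\dot x(t)=u(t)\in\mathbb R^3$ with $x(0)=0$ and $y=x(1)$. Following the treatment of terminal constraints by Owens and Jones, take $H=\mathbb R^3\times L_2^3[0,1]$ with

$$\|(y,u)\|^2=\mu_1y_1^2+\mu_2(y_2^2+y_3^2)+\int_0^1|u(t)|^2dt,\qquad \mu_1,\mu_2>0 \tag{24}$$

and divide the constraints as

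$$D_1:\ y=\int_0^1u(t)\,dt,\qquad D_2:\ y_1=f_1,\ y_2=f_2,\qquad D_3:\ y_2+\kappa y_3=f_3 \tag{25}$$

Put $a_i=\mu_i/(1+\mu_i)$ and $h=a_2\kappa^2/(1+\kappa^2)$.

**Theorem 3**

Suppose that $a_1<h$. For almost every $f\in\mathbb R^3$, the numbers $1/\lambda^*_{2t+1}$ are asymptotically distributed according to the arcsine law on $[a_1,a_2]$. In particular, the extrapolation factors approach no cycle of any period. Moreover

$$\lim_{t\to\infty}\|e_{2t+1}\|^{1/t}=\frac{\sqrt{a_2}-\sqrt{a_1}}{\sqrt{a_2}+\sqrt{a_1}} \tag{26}$$

**Proof**

On $N(L_1)$ the operators $A_2,A_3$ annihilate the controls of mean zero. They therefore preserve the orthogonal complement, which consists of the constant controls and contains $e_1$. In the orthonormal coordinates

$$\xi=\big(\sqrt{1+\mu_1}\,y_1,\ \sqrt{1+\mu_2}\,y_2,\ \sqrt{1+\mu_2}\,y_3\big)$$

on this subspace, $A_2=\operatorname{diag}(a_1,a_2,0)$, and $A_3$ is $a_2$ times the projection onto the line through $(0,1,\kappa)$. Each even iteration thus projects the error onto the plane $\xi_2+\kappa\xi_3=0$.

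For an error in this plane put $\zeta=\cot\theta=\sqrt{a_2}\,\xi_2/(\sqrt{a_1}\,\xi_1)$. The next odd iteration has

$$1/\lambda^*=a_1\sin^2\theta+a_2\cos^2\theta \tag{27}$$

Together with the following projection, it multiplies $\xi_1$ by $1-\lambda^*a_1$ and $(\xi_2,\xi_3)$ by $1-\lambda^*h$. Hence

$$\zeta'=(1-p)\zeta-p/\zeta,\qquad p=\frac{h-a_1}{a_2-a_1}\in(0,1) \tag{28}$$

In terms of $w=e^{2i\theta}=(\zeta+i)/(\zeta-i)$, this is the Blaschke product

$$w'=B(w)=w\,\frac{w+1-2p}{1+(1-2p)w} \tag{29}$$

The classical proof that $B$ is mixing is short. Since $B(0)=0$, each power $B(w)^j$, $j\ge1$, has mean zero on the unit circle, so $B$ preserves arc length. By Schwarz's lemma the iterates $B_t$ tend to zero locally uniformly in the open disc. Every Fourier coefficient of $B_t(w)^j$, $j\ge1$, therefore tends to zero, and mixing follows from the density of trigonometric polynomials.

Birkhoff's theorem and (27) now give the arcsine law for almost every initial $\theta$. They also give

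$$\frac1t\log|\xi_1|\ \to\ \frac1\pi\int_0^\pi\log\frac{(a_2-a_1)\cos^2\theta}{a_1\sin^2\theta+a_2\cos^2\theta}\,d\theta=\log\frac{a_2-a_1}{(\sqrt{a_1}+\sqrt{a_2})^2}$$

where $\xi$ is evaluated at iteration $2t+1$. The quantity $\log(|\xi|/|\xi_1|)$ is an integrable function of $\theta$, and so is $o(t)$ on almost every orbit. This gives (26).

Finally, the value of $\zeta$ at iteration 3 is a rational function of $f$. It is nonconstant, because (28) applies from the first iteration when $f_3=0$. A null set of values of $\zeta$ therefore comes from a null set of targets $f$. Q.E.D.

The limit (26) is the Chebyshev factor for $[a_1,a_2]$, approximately $1-2\sqrt{a_1/a_2}$ when $\mu_1$ is small. Without extrapolation, $\xi_1$ is reduced only by the factor $1-a_1$ per cycle. Pronzato and Zhigljavsky (2011) obtain Chebyshev factors by deliberately giving the reciprocal step lengths an arcsine distribution. Here rule (2) generates that distribution by itself.

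### 4.2 A Case Generating the Logistic Map

Take $\mu_1=1$, $\mu_2=5$ and $\kappa=2$. Then $a_1=\frac12$, $a_2=\frac56$, $h=\frac23$ and $p=\frac12$, so that (29) doubles $\theta$. If $f_3=0$ and $f_1f_2\ne0$, the variable $S=\sin^2\theta$ satisfies

$$\lambda^*_{2t+1}=\frac6{5-2S_t},\qquad S_{t+1}=4S_t(1-S_t),\qquad S_0=\frac{f_1^2}{f_1^2+5f_2^2} \tag{30}$$

The extrapolation factors thus follow the chaotic logistic map exactly. Their first values for $f=(1,1,0)$ are given in Table 1, and may be compared with the alternating values tabulated by Owens and Jones.

## References

Akaike H.: 1959, Ann. Inst. Statist. Math., 11, 1–16.

Bauschke H.H., Combettes P.L., Kruk S.G.: 2006, Numer. Algorithms, 41, 239–274.

Bousselmi N., Hendrickx J.M., Glineur F.: 2024, 'Interpolation conditions for linear operators and applications to performance estimation problems', SIAM J. Optim., 34.

Forsythe G.E.: 1968, Numer. Math., 11, 57–76.

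Graça D.S., Campagnolo M.L., Buescu J.: 2008, Adv. Appl. Math., 40, 330–349.

Greenbaum A., Pták V., Strakoš Z.: 1996, SIAM J. Matrix Anal. Appl., 17, 465–469.

Koiran P., Moore C.: 1999, Theoret. Comput. Sci., 210, 217–223.

Leitão A., Svaiter B.F.: 2016, 'On projective Landweber–Kaczmarz methods for solving systems of nonlinear ill-posed equations', Inverse Problems, 32; arXiv:2011.05870.

Li Y., Wang Q.: 2026, 'Counterexamples to R-superlinear convergence of cyclic steepest descent', arXiv:2610.00939.

Minsky M.L.: 1967, 'Computation: finite and infinite machines', Prentice-Hall.

Owens D.H., Jones R.P.: 1977, 'Quadratic optimization with bounded linear constraints', Research Report 66, Department of Control Engineering, University of Sheffield.

Pronzato L., Wynn H.P., Zhigljavsky A.A.: 2006, Math. Program., 107, 409–438.

Pronzato L., Zhigljavsky A.A.: 2011, Comput. Optim. Appl., 50, 597–617.

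van den Doel K., Ascher U.: 2012, J. Sci. Comput., 51, 560–581.

Vecharynski E., Langou J.: 2011, Numer. Linear Algebra Appl., 18, 499–511.

| ITERATION $(2t+1)$ | $S_t$ | $\lambda^*_{2t+1}$ |
|---|---|---|
| 1 | 0.1667 | 1.286 |
| 3 | 0.5556 | 1.543 |
| 5 | 0.9877 | 1.984 |
| 7 | 0.0488 | 1.224 |
| 9 | 0.1856 | 1.296 |
| 11 | 0.6046 | 1.583 |

Table 1: $\mu_1=1$, $\mu_2=5$, $\kappa=2$, $f=(1,1,0)$
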